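# Bias compression in general likelihood models, with applications to nonrandom assignment and missing test scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear mixed model that ignores selection on unobserved traits can still remove much of the resulting bias when individuals are measured many times. This article shows that such "bias compression" is a general property of likelihood inference. Treatment and missingness on $T$ occasions may depend on a latent trait and on recorded scores, subject to an overlap condition with constant $\eta$. Suppose that any model containing the true marginal distribution of the potential scores is fitted with the selection ignored, and is used to impute the unobserved scores. At the population level, the Kullback–Leibler errors of the imputed distributions, *summed over all occasions and treatments*, are at most $I/\eta$, where $I$ is the mutual information between the trait and the scores. For smooth $d$-dimensional traits, $I=O(d\log T)$. For $\log 2\le I\le\eta T$, no estimator has a smaller worst-case order of error in the missing data problem with $\eta\le1/2$. When selection depends on the trait alone, we drop overlap and characterize the designs on which some method makes the average bias vanish for all traits with $I=o(T)$. Likelihood inference succeeds on every such design. We also treat the normal mixed model for nonnormal scores with a linear factor structure, and Bayesian imputation in finite samples.

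**Keywords and phrases:** longitudinal data analysis, mixed models, latent ignorability, missing at random, mutual information, selection bias.

## 1. Introduction

Longitudinal achievement records are shaped by two kinds of selection. Schools decide which programs and teachers a student receives, and many circumstances decide whether the student is tested. Both depend on traits that the analyst does not see, and both can respond to earlier scores (16; 23). Yet mixed models, item response models and multiple imputation are usually applied with no model for either process. The standard justification is ignorability (24), which selection on unobserved traits violates.

Lockwood and McCaffrey (14) found a reason why the damage may be small. In a linear factor model with known covariance matrix, generalized least squares gives the individual effects less and less weight as the number of scores grows. They called this bias compression. Their theorem requires increasingly well measured factors, and their model excludes feedback from past errors to assignment. Estimated covariance matrices, missing scores and random teacher effects were left to simulation or conjecture. They also noted two kinds of design on which compression fails: those with constant treatment and those with stratified populations.

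Later work has obtained precise results under specific structure. Avarucci and Zaffaroni (4) treat feasible generalized least squares with strong factors, and Arellano and Bonhomme (1) derive the large-$T$ bias of random effects estimators in smooth parametric models. Interactive fixed effects methods (5) have been extended to weak factors under strict exogeneity (3). Arkhangelsky and Hirshberg (2) and Zhang (27) allow selection on both traits and past outcomes. They use weighting and matching estimators, and assume that the pretreatment history recovers the relevant trait.

A parallel belief in the missing data literature is that the missing at random assumption becomes safer as records become richer (10). The observed data alone cannot establish the assumption (17). Available theory gives local sensitivity approximations (11), minimax rates under contamination (15), nonparametric asymptotics when the assumption holds (7; 28), and conditions beyond it under which the usual analysis remains exactly valid (19). We know of no general bound showing that the error from ignoring selection shrinks with the length of the record.

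This article provides such a bound. The total error, over all occasions and treatments, is controlled by the number of nats that knowledge of the latent trait would save in encoding a student's recorded scores. The bound needs neither linearity nor conditional independence of the scores, and the trait need not be identifiable or appear in the fitted model. We also show that the bound has the best possible order, and that, without feedback, an approximate form of stratification is the only obstacle to compression. The literature above gives faster rates under its stronger assumptions, and covers some designs that we do not.

Section 2 sets out the model, the bound and its converse. Section 3 characterizes the designs that permit compression, and treats the normal mixed model, finite samples and lagged effects. Section 4 gives examples and Section 5 discusses limitations. Proofs are in Appendix A.

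## 2. Likelihood Inference Under Selection on Latent Traits

We write $\mathrm{KL}$ for Kullback–Leibler divergence, $I(\cdot\,;\cdot)$ for mutual information, and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for squared Hellinger distance. Logarithms are natural and all spaces are standard Borel.

### *2.1. Model Specification*

A student is followed on occasions $t=1,\dots,T$, which may index grades, subjects or both. There are $L$ treatments. A *cell* is a pair $c=(t,z)$, and $X_c$ is the score that the student would obtain on occasion $t$ under treatment $z$. We call $X=(X_c)$ the student's *table*. Effects of earlier treatments on later scores are postponed to Section 3.3.

The assignment is $Z=(Z_1,\dots,Z_T)$ with $Z_t\in\{0,1,\dots,L\}$, where $0$ means that no score is recorded. It is equivalent to the *pattern* $O=\{(t,Z_t):Z_t\ne0\}$. The analyst observes $(O,X_O)$. The case $L=1$ is the missing data problem.

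The student has a latent trait $\delta$ of any kind. We let $P$ be the law of $X$ and $P_\delta$ its law given $\delta$. For a set $o$ of cells, $P_o$ is the corresponding marginal law. For each pattern $o$, every law we consider has a density for $x_o$ with respect to a fixed $\sigma$-finite measure, written $p_\delta(x_o)$, $q(x_o)$ and so on.

An *$\eta$-lottery* is a random pattern formed independently across occasions. On occasion $t$ it contains the cell $(t,z)$ with probability $\eta$ for each $z$, and no cell with probability $1-L\eta$.

**Assumption 1** (Latent ignorability with overlap $\eta$)**.** *There is an unobserved pattern $S$ such that the conditional distribution $\pi(s,o\mid\delta,x)$ of $(S,O)$ given $\delta$ and $X=x$ has the following properties for every $\delta$ and $x$:*

1. *$\pi(s,o\mid\delta,x)$ depends on $x$ only through $x_o$;*
2. *$S\subseteq O$, and $S$ is an $\eta$-lottery.*

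The first condition is a form of latent ignorability (13). The second expresses overlap, and does not require that a lottery actually took place. Suppose that the occasions are assigned one at a time, by any rule based on $\delta$ and the assignments and scores so far, and that for every history

$$\Pr(Z_t=z\mid\delta,\text{history})\ge\eta,\qquad z=1,\dots,L. \tag{1}$$

We can simulate this rule by drawing $S$ in advance and obeying it on the occasions where it names a cell. On the other occasions we draw $Z_t$ in proportion to the probabilities that remain after subtracting $\eta$ from each treatment. The probability of any path involves only recorded scores, so Assumption 1 holds. The order of the occasions may itself be adaptive and unrecorded, as in the processes of Robins and Gill (22).

### *2.2. The Estimator That Ignores Selection*

Let $Q$ be a working law for the table. The *completed table* $\tilde X$ keeps the recorded scores and draws the others from $Q(\,\cdot\mid X_O)$. Its law $\tilde P$ is the distribution that an analyst using $Q$ would report from infinitely many students. Define the *redundancy*

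$$\Lambda(Q)=E\log\frac{p_\delta(X_O)}{q(X_O)} .$$

Minimizing $\Lambda(Q)$ over a model amounts to maximizing $E\log q(X_O)$, the expected log likelihood that ignores selection. We call a minimizer $Q^*$ a *maximum likelihood fit*. Computing it requires no knowledge of $\delta$, $\pi$ or $\eta$. Lemma 1 in the appendix shows that

$$\Lambda(Q^*)\le\Lambda(P)\le I(\delta;X)\quad\text{whenever the model contains }P. \tag{2}$$

It also shows that $\tilde P=Q^*$ in the unrestricted model, so that the fitted and imputed distributions then coincide.

### *2.3. Bias Compression Under the General Model*

**Theorem 1.** *Suppose that Assumption 1 holds with $\eta>0$. For every working law $Q$,*

$$\sum_c \mathrm{KL}(P_c\,\|\,\tilde P_c)\le\frac{\Lambda(Q)}{\eta}. \tag{3}$$

*More generally, if $J$ is an $\varepsilon$-lottery with $0<\varepsilon\le\eta$, then*

$$E_J\,\mathrm{KL}(P_J\,\|\,\tilde P_J)\le\frac{\varepsilon}{\eta}\,\Lambda(Q). \tag{4}$$

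*For a maximum likelihood fit in any model containing $P$, both bounds hold with $I(\delta;X)$ in place of $\Lambda(Q)$.*

The left side of Equation 3 has $LT$ terms, while the right side is often bounded or logarithmic in $T$ (Section 4). For scores in $[0,1]$, Pinsker's inequality shows that the squared biases of the cell means sum to at most $\Lambda(Q)/(2\eta)$. The effect of one treatment relative to another, averaged over occasions, therefore satisfies

$$|\text{bias}|\le\sqrt{\frac{\Lambda(Q)}{\eta T}} .$$

Treatment effects may vary arbitrarily across students and occasions.

Equation 4 concerns joint distributions. Write $I=I(\delta;X)$ and fix $L$. The entire joint law of a typical set of $o(\eta T/I)$ cells is recovered, although the chance that a student has all of them recorded can be exponentially small in their number.

The constant in Equation 3 cannot be reduced. Take $L=1$, $O=S$, a constant $\delta$, and product laws $P\ne Q$ with full support on binary scores. Then $\Lambda(Q)=\eta\sum_c\mathrm{KL}(P_c\|Q_c)$ and $\tilde P_c=\eta P_c+(1-\eta)Q_c$, so the ratio of the two sides tends to one as $\eta\to0$.

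### *2.4. No Estimator Has a Better Worst-Case Order*

One might expect a method that models the selection to improve on one that ignores it. Under Assumption 1 the worst-case gain is at most a constant factor.

**Theorem 2.** *Let $L=1$, $0<\eta\le1/2$ and $k\in\{1,\dots,T\}$. There are two scenarios with binary scores that satisfy Assumption 1 and give the same law of $(O,X_O)$. In scenario A the trait is constant, so the scores are missing at random. In scenario B the trait takes $2^k$ values, and given the trait, $Z_1,\dots,Z_T$ and $X$ are independent. For any estimator $\hat P$, based on any number of independent students,*

$$\max_{P\in\{P^A,P^B\}}E\sum_c\mathrm{KL}(P_c\,\|\,\hat P_c)\ge c_0\min\{T,k/\eta\},$$

*and, for an independent $\varepsilon$-lottery $J$ with $\varepsilon\le\eta$,*

$$\max_{P\in\{P^A,P^B\}}E\,\mathrm{KL}(P_J\,\|\,\hat P_J)\ge c_0\min\{1,\varepsilon T,\varepsilon k/\eta\}.$$

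*Here $c_0>0$ is a universal constant.*

Both scenarios have $I(\delta;X)\le k\log2$. Thus, for $k\le\eta T$, the minimax value of the total error over this class has order $k/\eta$ when the law of the observed data is known. Unrestricted maximum likelihood attains that order for all $k$ and $\eta$ at once. Moreover, any method that is exact under missing at random must incur this error in scenario B, which has no feedback.

## 3. Extensions to More Complex Settings

### *3.1. Which Designs Permit Compression?*

We now drop overlap, and consider selection on the trait alone.

**Assumption 2** (No feedback)**.** *$O$ and $X$ are independent given $\delta$.*

A *design* is the marginal law of $O$, which is observable. We fix $L$ and consider a sequence of designs indexed by $T$.

**Definition.** *The sequence is* stratified *if, along some subsequence, the patterns can be divided into $e^{o(T)}$ strata, with a set of cells attached to each, so that the set $B$ attached to the student's stratum satisfies*

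$$\liminf E|B|/T>0\qquad\text{and}\qquad E|B\cap O|/T\to0 .$$

In words, there are recognizable groups of students who are almost never seen in a substantial set of cells. Constant treatment is an example, as are populations that never share teachers. These are the two failures noted in (14).

**Theorem 3.** *Fix a sequence of designs. Call a sequence of laws for $(\delta,X,O)$ admissible if it has these designs, satisfies Assumption 2, and has $I(\delta;X)=o(T)$. The following are equivalent.*

1. *The designs are not stratified.*
2. *For every admissible sequence and all working laws with $\Lambda(Q)=o(T)$,*
$$T^{-1}\sum_c h^2(P_c,\tilde P_c)\to0 .$$
*This includes maximum likelihood fits in any models containing $P$.*
3. *There is a rule, based on the law of $(O,X_O)$, that recovers the cell means with average absolute error tending to zero for every admissible sequence with binary scores.*

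Thus, over this class, the analysis that ignores selection succeeds on every design on which any analysis succeeds.

### *3.2. The Normal Mixed Model Without Normality*

A normal working model for nonnormal scores can have redundancy of order $T$, in which case Theorems 1 and 3 say little. A separate argument shows that its estimated means are still protected. Suppose that

$$X=\mu+A\delta+\epsilon,\qquad E(\epsilon\mid\delta,O)=0,\qquad \operatorname{Var}(\epsilon_O\mid\delta,O)\succeq\psi I, \tag{5}$$

where $\psi>0$, second moments are finite, and $\delta\in\mathbb R^d$ has mean zero and identity covariance. The errors may be skewed, serially correlated and heteroskedastic. Assume that each cell is observed with positive probability. Let $(\mu^*,R^*)$ minimize

$$\ell(\nu,R)=E\left[\log\det R_O+(X-\nu)_O'R_O^{-1}(X-\nu)_O\right].$$

Here $\nu$ is unrestricted, and $R$ is positive semidefinite with a nonsingular block $R_o$ for each pattern $o$ of positive probability. We allow either of two covariance models:

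- $R$ is otherwise unrestricted.
- $R_{(t,z),(t',z')}$ depends only on $(t,t')$. In this case we also assume that the row $a_c$ of $A$ depends only on the occasion.

The second is the usual mixed model with an unstructured $T\times T$ covariance matrix and occasion-specific treatment effects.

**Theorem 4.** *Under these conditions a minimizer exists. Put $D=d+\log\det(I+A'A/\psi)$. Every minimizer has the following properties.*

1. *If $O$ contains an $\eta$-lottery that is independent of $\delta$, with $\eta>0$, then*
$$\sum_c\frac{(\mu_c^*-\mu_c)^2}{R^*_{cc}}\le\frac D\eta .$$
2. *If the designs are not stratified and $D=o(T)$, then*
$$\frac1T\sum_c\min\left\{1,\frac{(\mu^*_c-\mu_c)^2}{R^*_{cc}+|a_c|^2}\right\}\to0 .$$

For bounded $|a_c|$ and fixed $\psi$ and $L$, we have $D=O(d\log T)$. The biases are standardized using the fitted variances, which need not equal the true ones.

### *3.3. Finite Samples and Lagged Effects*

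For a finite sample, stack the tables of all students into one table whose occasions are student–occasion pairs. Assumption 1 then allows an assignment to depend on other students' traits and recorded scores. If $Q$ is the prior predictive law of a Bayesian model, then $\tilde X$ is a posterior imputation computed with selection ignored.

**Proposition 1.** *Suppose that Assumption 1 holds with $\eta>0$. Let $C_1,\dots,C_k$ be disjoint nonempty sets of cells, let $\phi$ map scores to $[0,1]$, and put $e_g=|C_g|^{-1}\sum_{c\in C_g}\{\phi(\tilde X_c)-\phi(X_c)\}$. For every $Q$,*

$$E\sum_{g=1}^k|C_g|\,e_g^2\le\frac{2\{\Lambda(Q)+k\}}{\eta^2}.$$

Returning to one student, we can allow lagged effects by letting the table contain a score $X_t(z_1,\dots,z_t)$ for each treatment history. The recorded cells are those along the realized history, and $\tilde X$ and $\Lambda(Q)$ are defined as before.

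**Proposition 2.** *Suppose that the occasions are assigned in time order by a rule satisfying Equation 1 with $\eta>0$. Then Equation 3 holds when $P_{(t,z)}$ and $\tilde P_{(t,z)}$ denote the laws of $X_t(Z_1,\dots,Z_{t-1},z)$ and $\tilde X_t(Z_1,\dots,Z_{t-1},z)$.*

Bias in immediate effects is therefore compressed however earlier treatments persist, provided the working law has small redundancy.

## 4. Examples

The first three examples use familiar calculations of the redundancy of a mixture (9).

**Example 1** (Latent classes)**.** If $\delta$ takes $K$ values, then $I(\delta;X)\le\log K$. The bound in Equation 3 for maximum likelihood is $(\log K)/\eta$ for every $T$. The classes need not be separated, and scores within a class may have any joint distribution.

**Example 2** (Smooth nonlinear traits)**.** Let $\delta\in[0,1]^d$ and suppose that $\mathrm{KL}(P_\delta\|P_{\delta'})\le CT|\delta-\delta'|^2$, as in a logistic item response model with bounded discriminations. Divide the cube into $\lceil\sqrt T\rceil^d$ equal subcubes, and let $Q$ be the uniform mixture of the laws at their centers. Then

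$$I(\delta;X)\le E\,\mathrm{KL}(P_\delta\|Q)\le d\log\lceil\sqrt T\rceil+Cd/4 .$$

**Example 3** (Linear factors with feedback)**.** Let $X_{(t,z)}=\theta_{tz}+a_t'\delta+\epsilon_t$, with $\epsilon\sim N(0,\Psi)$ independent of $\delta$ and $\Psi$ positive definite. The trait has mean zero and covariance $I_d$, but need not be normal. Let $A_1$ have rows $a_t'$, and let $Q$ be the law of the table when $\delta$ is normal. We use the identity

$$y'(\Psi+BB')^{-1}y=\min_u\left\{(y-Bu)'\Psi^{-1}(y-Bu)+|u|^2\right\}. \tag{6}$$

With $A_o$ and $\Psi_o$ denoting the recorded rows and block, it gives

$$\log\frac{p_\delta(x_o)}{q(x_o)}\le\tfrac12|\delta|^2+\tfrac12\log\det(I+A_o'\Psi_o^{-1}A_o) \tag{7}$$

for every $o$ and $x_o$. Since $A_o'\Psi_o^{-1}A_o\preceq A_1'\Psi^{-1}A_1$, a maximum likelihood fit of the unstructured normal mixed model satisfies

$$\Lambda(Q^*)\le\tfrac12\left\{d+\log\det(I+A_1'\Psi^{-1}A_1)\right\}.$$

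Theorem 1 then allows assignment and testing to depend on both ability and past scores. The theorem in (14) requires the eigenvalues of $A_1'\Psi^{-1}A_1$ to diverge. Here they need no lower bound.

**Example 4** (Random teacher effects)**.** Suppose that $n$ students attend schools of $m$ students each, with $L$ teachers per school on each occasion. There are $k=nTL/m$ teachers. Student $i$ would score $\theta_g+a_t'\delta_i+\epsilon_{it}$ with teacher $g$ on occasion $t$, where the errors are independent $N(0,\sigma^2)$ and the $\theta_g$ and $\delta_i$ are fixed. The working law uses the true $a_t$ and $\sigma$, and treats the effects as independent $N(0,\tau^2)$ and $N(0,I_d)$ variables. Apply Equation 7 to the stacked table, and bound the determinant by the product of its diagonal blocks:

$$2\Lambda(Q)\le\sum_i|\delta_i|^2+n\log\det(I+A_1'A_1/\sigma^2)+\sum_g\theta_g^2/\tau^2+k\log(1+m\tau^2/\sigma^2).$$

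Let $C_g$ consist of the $m$ cells belonging to teacher $g$. Fix $L,\eta,\sigma,\tau$, and suppose that $|a_t|$ and the mean squares of the effects are bounded. Under Assumption 1, Proposition 1 gives

$$\frac1k\sum_gEe_g^2=O\left(\frac{d\log T}{T}+\frac{\log m}{m}\right).$$

For instance, $e_g$ can be the error in the imputed proficiency rate that the whole school would attain with teacher $g$.

**Example 5** (Logistic selection)**.** Suppose that each of two treatments is chosen independently across occasions with log odds $\pm\delta$, where $\delta$ is standard normal, as in the simulations of (14). The treatment probabilities have no uniform lower bound, but the designs are not stratified. Indeed, given $|\delta|\le M$, a fixed set $B$ of at least $\alpha T$ cells has $|B\cap O|\ge c_M|B|$ except with probability exponentially small in $T$. A union bound covers $e^{o(T)}$ strata, and $M$ can be taken large. The positive conclusions of Theorem 3 and of part 2 of Theorem 4 therefore apply.

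## 5. Discussion

The mechanism behind Theorem 1 is simple to describe. Overlap hides a random sample among the recorded scores. If the imputations were systematically wrong, the completed table would reveal the location of that sample, because the sampled scores would look different from the others. But the completed table carries at most $\Lambda(Q)$ nats about that location. A model that predicts the recorded scores nearly as well as someone who knows the trait cannot be far wrong about many cells.

The results have several limits. They bound totals and averages, so a small number of cells can remain badly biased. They do not protect a study whose only treated occasion is the last. Permanent dropout and staggered adoption produce stratified designs whenever a nonvanishing fraction of cells is unobserved, and Theorem 3 shows that such designs need further assumptions. Selection on the unrecorded scores themselves is covered only to the extent that it can be expressed through a trait carrying little information.

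The order $T^{-1/2}$ for average bias is a worst case. Strong parametric structure can give order $T^{-1}$ (1). Scenario A of Theorem 2 uses two stages of testing whose order is not recorded, so that theorem does not exclude faster estimators when assignment is known to follow time order. Theorem 4 does not allow feedback from the errors. Finally, the upper bounds other than Proposition 1 concern population fits, and none of the results justifies the confidence intervals reported by an analysis that ignores selection.

## 6. Appendix A

We use the chain rule, data processing, Pinsker's inequality, the bound $h^2\le\min(2,\mathrm{KL})$, joint convexity of $h^2$, and the inequality $E_Mf\le\mathrm{KL}(M\|N)+\log E_Ne^f$. We also use that $I(U;V)$ is at most the divergence of the law of $(U,V)$ from any product law. All are in (20).

Several ingredients have precedents. Lemma 1 is the completed-data identity underlying the EM algorithm (12). The subsampling step for Theorem 1 is a form of Shearer's inequality (8), and related bounds control selection and generalization error by mutual information (6; 25; 26). Parts 1 and 2 of Lemma 2 are the conditioning argument of (18; 21). The two lemmas are stated and proved at the end.

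*Proof of Theorem 1.* Let $M$ and $N$ be as in Lemma 1. Under $N$ the lottery is independent of the table, so

$$I(S;\tilde X)\le\mathrm{KL}(M\|N)=\Lambda(Q).$$

Let $S_t$ be the part of $S$ on occasion $t$, and put $i_t=I(S_t;\tilde X,S_1,\dots,S_{t-1})$. Because the $S_t$ are independent, the chain rule gives $\sum_ti_t=I(S;\tilde X)$. For a fixed set $K$ of occasions it gives

$$I(S_K;\tilde X)=\sum_{t\in K}I\big(S_t;\tilde X,(S_u)_{u\in K,\,u<t}\big)\le\sum_{t\in K}i_t .$$

Now let $K$ contain each occasion with probability $\varepsilon/\eta$, independently of each other and of everything else. The restriction $J$ of $S$ to $K$ is an $\varepsilon$-lottery, and

$$I(J;\tilde X)\le I(S_K;\tilde X\mid K)\le(\varepsilon/\eta)\Lambda(Q).$$

Since $J\subseteq O$, we have $\tilde X_J=X_J$. Since $J$ is independent of $X$, the law of $\tilde X_j$ given $J=j$ is $P_j$. Hence

$$I(J;\tilde X)=\sum_j\Pr(J=j)\,\mathrm{KL}\big(\mathrm{law}(\tilde X\mid J=j)\,\|\,\tilde P\big)\ge\sum_j\Pr(J=j)\,\mathrm{KL}(P_j\|\tilde P_j),$$

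which proves Equation 4. Each one-cell pattern has probability $\varepsilon(1-L\varepsilon)^{T-1}$. Keeping only those terms, dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves Equation 3. The last assertion is Equation 2. □

*Proof of Theorem 2.* Code the scores as $\pm1$. Form $k$ independent blocks of $b=\lfloor T/k\rfloor$ cells, so that $kb\ge T/2$. Any remaining cells are constant and always recorded. Put

$$a^2=\min\{1/4,\,1/(2\eta b)\},\qquad r=\min\{T,k/\eta\},$$

so that $kba^2\ge r/8$. Within a block, let $p_+$ and $p_-$ be the product laws with means $a$ and $-a$.

In scenario A the block has law $(p_++p_-)/2$. Draw $S$ and examine $X_S$. With probability

$$f=\frac{p_-(X_S)}{p_-(X_S)+p_+(X_S)}$$

*stop* and record only $X_S$. Otherwise *continue* and record the whole block. Assumption 1 holds with a constant trait. Also

$$\Pr(\text{stop},S=s,X_s=y)=\tfrac12\Pr(S=s)\,p_-(y). \tag{8}$$

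In scenario B the trait labels each block "stop" or "continue" with equal probabilities, and $S$ is drawn independently of the trait and the table. A stopping block has law $p_-$ and is recorded on $S$. A continuing block is fully recorded, and has the law that it has in scenario A conditional on continuing. By Equation 8 the two scenarios have the same observed law. The stated independence and Assumption 1 hold by construction.

Continuing blocks contribute equally to the mean of a cell in the two scenarios, so

$$E_AX_c-E_BX_c=E_A[(X_c+a);\text{stop}].$$

The event $c\in S$ contributes zero by Equation 8. If $c\notin S$, then $E_A(X_c+a\mid S,X_S)=2a(1-f)$. The difference therefore equals $2a(1-\eta)E_A[f(1-f)\mid c\notin S]$. By the Cauchy–Schwarz inequality,

$$E_A[f(1-f)\mid S]=\frac12\sum_y\frac{p_-(y)p_+(y)}{p_-(y)+p_+(y)}\ge\frac14\Big(\sum_y\sqrt{p_-(y)p_+(y)}\Big)^2=\frac14(1-a^2)^{|S|}.$$

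Given $c\notin S$, the mean of $(1-a^2)^{|S|}$ is $(1-\eta a^2)^{b-1}\ge1/2$. Thus $E_AX_c-E_BX_c\ge a/8$, and the two probabilities of $X_c=1$ differ by at least $a/16$. For any $\hat P$, Pinsker's inequality gives

$$\sum_c\left\{\mathrm{KL}(P^A_c\|\hat P_c)+\mathrm{KL}(P^B_c\|\hat P_c)\right\}\ge kb(a/16)^2\ge r/2048 .$$

An estimator has the same distribution in both scenarios, so the first claim follows.

For the second, let $V$ be the sum of the scores in $J$ that belong to the blocks. Its means in the two scenarios differ by $\Delta\ge\varepsilon kba/8$. In scenario A each block contributes a second moment of at most $\varepsilon b+\varepsilon^2b^2a^2\le3\varepsilon b/2$. The law of a block in B is at most twice its law in A. The variances of $V$ therefore satisfy $v_A+v_B\le9\varepsilon kb/2$.

Let $H^2=E_Jh^2(P^A_J,P^B_J)$, the squared Hellinger distance between the two laws of $(J,X_J)$. Centering $V$ at the midpoint of its means and applying the Cauchy–Schwarz inequality gives $\Delta^2\le H^2(2v_A+2v_B+\Delta^2)$. Hence $H^2\ge x/(1+x)$, where

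$$x=\frac{\Delta^2}{9\varepsilon kb}\ge\frac{\varepsilon r}{4608}.$$

Finally, $h^2(P^A_J,P^B_J)\le2\,\mathrm{KL}(P^A_J\|\hat P_J)+2\,\mathrm{KL}(P^B_J\|\hat P_J)$. □

*Proof of Theorem 3.* *(1 implies 2.)* Assumption 2 gives Assumption 1 with $\eta=0$ and a kernel that does not involve $x$. In Lemma 1, $Z$ is then independent of the table under $N$, so $I(\tilde X;Z)\le\Lambda(Q)$. Also $I(X;Z)\le I(\delta;X)$. Put $\kappa=I(\delta;X)+\Lambda(Q)=o(T)$.

Take $F$, $g_c$ and $\beta$ from Lemma 2. Write $P_{c|F}$ and $\tilde P_{c|F}$ for the laws of $X_c$ and $\tilde X_c$ given $F$. Given $F$ and $c\in O$, these two variables have a common law $G_c$. Therefore

$$I(X;Z_t\mid F)+I(\tilde X;Z_t\mid F)\ge\sum_{c}E\,g_c\left\{\mathrm{KL}(G_c\|P_{c|F})+\mathrm{KL}(G_c\|\tilde P_{c|F})\right\}\ge\frac12\sum_cE\,g_c\,h^2(P_{c|F},\tilde P_{c|F}),$$

where the sums run over the cells of occasion $t$. By convexity, $h^2(P_c,\tilde P_c)\le Eh^2(P_{c|F},\tilde P_{c|F})$. Split this expectation according to whether $g_c\ge\gamma$, and apply part 1 of Lemma 2:

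$$\frac1T\sum_ch^2(P_c,\tilde P_c)\le\frac{2\kappa}{m\gamma}+2\beta(m,\gamma).$$

Choose $\gamma\to0$ so slowly that $\kappa/(\gamma^2T)\to0$, and take $m=\lceil\gamma T\rceil$. Both terms vanish, the second by part 3 of Lemma 2.

*(2 implies 3.)* For binary scores an unrestricted maximum likelihood fit exists, by compactness and upper semicontinuity. It can be chosen as a function of the observed law. Its error in a cell mean is at most $h(P_c,\tilde P_c)$.

*(3 implies 1.)* Suppose that the designs are stratified, and work along the subsequence. Compare the table that is identically zero with the table $X_c=1\{c\in B\setminus O\}$, taking $\delta=X$ in both cases. Assumption 2 holds, and all recorded scores are zero, so the observed laws agree. The second table is determined by the stratum and by $B\cap O$. With $H_2$ the binary entropy, subadditivity and concavity give

$$I(\delta;X)\le o(T)+LT\,H_2\!\left(\frac{E|B\cap O|}{LT}\right)=o(T).$$

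Both sequences are admissible if we use the zero table off the subsequence. Their cell means differ in total by $E|B|-E|B\cap O|$, which has order $T$. No rule can be consistent for both. □

*Proof of Theorem 4.* Conditional on $O=o$, the expected criterion is at least

$$\log\det R_o+\psi\operatorname{tr}R_o^{-1}+(\nu_o-\bar x_o)'R_o^{-1}(\nu_o-\bar x_o),\qquad\bar x_o=E(X_o\mid O=o).$$

On a sublevel set of $\ell$, the eigenvalues of each relevant $R_o$ are thus bounded away from zero and infinity, and $\nu_o$ is bounded. Every cell occurs in such a pattern, so the sublevel set is compact and a minimizer exists.

Write $R=R^*$. Let $W$ be $R_O^{-1}$ padded with zeros, so that $WRW=W$ and $RWR\preceq R$. Put $b=\mu-\mu^*+A\delta$, so that $X-\mu^*=b+\epsilon$. Optimality in $\nu$ gives $E(Wb)=0$.

Let $v$ lie in the column space of $A$ or of $R$. The matrix $R+\lambda vv'$ is allowed in either model for $\lambda\ge0$. Differentiating at $\lambda=0$ and using Equation 5 gives

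$$E(v'Wv)\ge E\{v'W(b+\epsilon)\}^2\ge E(v'Wb)^2+\psi E|Wv|^2. \tag{9}$$

Since $\{E(v'Wv)\}^2\le|v|^2E|Wv|^2$, it follows that $E(v'Wv)\le|v|^2/\psi$. In particular, $A'E(W)A\preceq A'A/\psi$.

Let $\ell_0=E(\log\det R_O+\epsilon'W\epsilon)$, so that $\ell(\mu^*,R)=\ell_0+E(b'Wb)$. Equation 6 with $u=\delta$, followed by concavity of the log determinant, gives

$$\ell(\mu,R+AA')\le\ell_0+d+E\log\det(I+A'WA)\le\ell_0+D .$$

Hence $E(b'Wb)\le D$. Define $w=R^{1/2}Wb$, and let $r_c$ be row $c$ of $R^{1/2}$. We have shown that

$$Ew=0,\qquad E|w|^2\le D,\qquad|r_c|^2=R_{cc},\qquad r_c'w=b_c\ \text{ for }c\in O .$$

For part 1, the lottery $S$ is independent of $\delta$, so $\mu_c-\mu_c^*=E(b_c\mid c\in S)=r_c'E(w\mid c\in S)$. Thus

$$\eta\sum_c\frac{(\mu_c-\mu^*_c)^2}{R_{cc}}\le\sum_tE|E(w\mid S_t)|^2\le E|w|^2\le D .$$

The middle inequality holds because the $E(w\mid S_t)$ are projections of $w$ on mutually orthogonal spaces, namely the centered functions of the independent $S_t$.

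For part 2, put $s_c^2=R_{cc}+|a_c|^2$, $\theta_c=(\mu_c-\mu^*_c)/s_c$ and $y_c=(r_c'w-a_c'\delta)/s_c$. Then $y_c$ is the inner product of a unit vector with $U=(w,\delta)$, and $E|U|^2\le2D$. Also $Ey_c=0$, and $y_c=\theta_c$ whenever $c\in O$. Equation 9, with $v$ the $c$th column of $R$, gives $E(r_c'w)^2\le R_{cc}$. Consequently $Ey_c^2\le2$.

In the notation of Lemma 2, put $\bar y_c=E(y_c\mid F)$, $u_c=E\,g_c(\theta_c-\bar y_c)^2$ and $p_c=\Pr(g_c<\gamma)$. Since $E(y_c\mid F,c\in O)=\theta_c$, part 2 of that lemma gives $T^{-1}\sum_cu_c\le2D/m$. Because $E\bar y_c=0$,

$$|\theta_c|(1-p_c)=\big|E[\theta_c-\bar y_c;\,g_c\ge\gamma]-E[\bar y_c;\,g_c<\gamma]\big|\le\sqrt{u_c/\gamma}+\sqrt{2p_c}.$$

Now $\min(1,|\theta_c|)\le|\theta_c|(1-p_c)+p_c$. Squaring and summing gives

$$\frac1T\sum_c\min(1,\theta_c^2)\le\frac{4D}{m\gamma}+12\beta(m,\gamma).$$

Choose $m$ and $\gamma$ as in the proof of Theorem 3, with $D$ in place of $\kappa$. □

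*Proof of Proposition 1.* Define a vector $V(x)\in\mathbb R^k$ by

$$V_g(x)=|C_g|^{-1/2}\sum_{c\in C_g}\{\phi(x_c)-\tfrac12\}(1\{c\in S\}-\eta).$$

For fixed $x$ and $\lambda\in\mathbb R^k$, the variable $\lambda'V(x)$ is a sum over occasions of independent centered terms. Their squared ranges sum to at most $|\lambda|^2$. Hoeffding's lemma gives $Ee^{\lambda'V(x)}\le e^{|\lambda|^2/8}$, and averaging over $\lambda\sim N(0,2I_k)$ gives $Ee^{|V(x)|^2}\le2^{k/2}$.

The lottery is independent of the true table, and is independent of the table under the law $N$ of Lemma 1. Hence

$$E|V(X)|^2\le\tfrac k2\log2,\qquad E|V(\tilde X)|^2\le\Lambda(Q)+\tfrac k2\log2 .$$

Since $\tilde X_S=X_S$, we have $V_g(X)-V_g(\tilde X)=\eta|C_g|^{1/2}e_g$. The result follows from $|u-v|^2\le2|u|^2+2|v|^2$. □

*Proof of Proposition 2.* Use the construction following Equation 1, with $S_t\in\{0,\dots,L\}$ the treatment named by the lottery. The identity $\mathrm{KL}(M\|N)=\Lambda(Q)$ of Lemma 1 holds with the same proof. Under $N$, the variable $S_t$ is independent of the trait, the table and $(S_{<t},Z_{<t})$. Apply the chain rule in the order $(\delta,\tilde X),S_1,Z_1,S_2,Z_2,\dots$ and keep only the terms for the $S_t$:

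$$\sum_tI(S_t;\delta,\tilde X,S_{<t},Z_{<t})\le\Lambda(Q).$$

Given $S_t=z\ge1$, we have $\tilde X_t(Z_{<t},z)=X_t(Z_{<t},z)$. The latter variable is independent of $S_t$. The $t$th term is therefore at least $\eta\sum_z\mathrm{KL}(P_{(t,z)}\|\tilde P_{(t,z)})$. □

**Lemma 1.** *Suppose that Assumption 1 holds with $\eta\ge0$. Let $M$ be the law of $(\delta,\tilde X,S,O)$. Let $N=N_Q$ be the law obtained by drawing $\delta$, independently drawing a table from $Q$, and then drawing $(S,O)$ from $\pi$. Then $\mathrm{KL}(M\|N)=\Lambda(Q)$ and $\Lambda(P)\le I(\delta;X)$. If $Q$ minimizes $\Lambda$ over all laws and $\Lambda(Q)<\infty$, then $\tilde P=Q$.*

*Proof.* Given $\delta$, the density of $(S,O,X_O)$ is $\pi(s,o\mid\delta,x_o)p_\delta(x_o)$ under $M$. Under $N$ it is $\pi(s,o\mid\delta,x_o)q(x_o)$. The divergence between the two laws of $(\delta,S,O,X_O)$ is thus $\Lambda(Q)$.

Given these variables, the rest of the table has law $Q(\,\cdot\mid X_O)$ under $M$ by construction. The same is true under $N$, because $\pi$ does not involve the unrecorded scores. The chain rule proves the first claim.

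The true law of $(\delta,X,S,O)$ has divergence $I(\delta;X)$ from $N_P$, since both use the kernel $\pi$. Data processing proves the second claim. Finally, the chain rule and data processing give

$$\Lambda(Q)=\mathrm{KL}(\tilde P\|Q)+\mathrm{KL}(M\|N_{\tilde P})\ge\mathrm{KL}(\tilde P\|Q)+\Lambda(\tilde P),$$

which proves the third. □

**Lemma 2.** *Let $t_1,\dots,t_m$ be uniform random occasions and let $j$ be uniform on $\{1,\dots,m\}$, all independent of each other and of the student's variables. Define*

$$F=(j,t_1,Z_{t_1},\dots,t_{j-1},Z_{t_{j-1}}),\qquad g_c=\Pr(c\in O\mid F),\qquad\beta(m,\gamma)=\frac1T\sum_c\Pr(g_c<\gamma).$$

*Let $U$ be any variable of the student, so that $(U,Z)$ is independent of these draws. Then:*

1. *$T^{-1}\sum_tI(U;Z_t\mid F)\le I(U;Z)/m$.*
2. *If $U$ is a square integrable vector, then $T^{-1}\sum_tE|E(U\mid F,Z_t)-E(U\mid F)|^2\le E|U|^2/m$.*
3. *If the designs are not stratified, $m=o(T)$ and $\gamma\to0$, then $\beta(m,\gamma)\to0$.*

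*Proof.* Reveal the pairs $(t_i,Z_{t_i})$ in order. The left side of part 1 is the average of the $m$ resulting increments of information about $U$, and these sum to at most $I(U;Z)$. The left side of part 2 is the average squared increment of the martingale of conditional expectations of $U$. These squared increments have total expectation at most $E|U|^2$.

For part 3, suppose that $\beta\ge\beta_0>0$ along a subsequence, and let $B=\{c:g_c<\gamma\}$. For each $T$ in the subsequence, fix a value of $(j,t_1,\dots,t_{j-1})$ for which the conditional mean of $|B|$ is at least $\beta_0T$. The values of $(Z_{t_1},\dots,Z_{t_{j-1}})$ define at most $(L+1)^m=e^{o(T)}$ strata, and they determine $B$. Moreover,

$$E|B\cap O|=E\sum_{c\in B}g_c\le\gamma LT=o(T).$$

The designs are therefore stratified. □
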